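\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\score}{\texttt{score}}
\newcommand{\nec}{\texttt{nec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Feature Usefulness in Nearly Linear Time:\\ Complexity and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usefulness score of a feature counts the inputs whose classification changes when that feature alone is modified. Capdevielle and Cifuentes proposed it as a global measure of importance, and computed it in quadratic time for decision trees with binary features. We show that the scores of all the features of such a tree $T$ can be approximated within a factor $1\pm\varepsilon$ in randomized time $O(|T|\,\varepsilon^{-2}\log^6(|T|/\varepsilon))$. This holds for any depth and any number of features, even when a feature matters on an exponentially small fraction of the inputs. In contrast, one exact score needs essentially quadratic time under the Strong Exponential Time Hypothesis. For FBDDs and d-DNNFs, we prove that recognizing the best feature is PP-hard, while the first $k$ positions of the ranking can be approximated in time $2^k$ times a polynomial. We also answer two open questions: relevancy is NP-complete for OBDDs, and all necessary features can be found in linear time in arbitrary decision diagrams.
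\end{abstract}

\section{Introduction}

Classifiers learned from data take part in decisions that people need to understand and audit. A basic question about such a model is which features it relies on. The usual answer is a ranking, often obtained by averaging SHAP scores \cite{shap}. Logic-based explainability starts instead from \textit{sufficient reasons}, the minimal sets of features that determine a prediction. A feature is \textit{relevant} when some sufficient reason contains it, and \textit{necessary} when all of them do \cite{audemard}.

Capdevielle and Cifuentes \cite{cc} turned necessity into a global measure, the \textit{usefulness score}, by counting the inputs for which a feature is necessary. This score vanishes exactly when the model ignores the feature. They gave an $O(|T|^2)$ algorithm for one feature of a boolean decision tree $T$ with binary features, and found experimentally that the resulting rankings are close to those of SHAP.

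Sampling random inputs is cheaper, but it loses the logical meaning of the score: a feature that decides only rare cases looks useless. To keep that meaning, an approximation must have small \textit{relative} error. We study how quickly this can be achieved.

\paragraph{Our contributions}
Our main result (Theorem~\ref{thm:main}) approximates all the scores of a decision tree with binary features, with relative error, in nearly linear total time. The algorithm works with words of logarithmic length, so the bound hides no arithmetic on long numbers. Approximation is essential: under the Strong Exponential Time Hypothesis (SETH), the quadratic exponent of \cite{cc} is optimal for exact scores (Proposition~\ref{prop:seth}).

The algorithm has three ingredients. First, the contribution of each node to a score is the squared norm of a signed sum of subcubes, which a random linear map can estimate. The intermediate vectors of this map are longer than the number of features. We choose the map so that each of them is described by a quadratic polynomial over $\F_2$ in $O(\log|T|)$ variables, and never has to be written out. Second, we compare the two subtrees of a node by moving the smaller onto the larger, which lets all nodes share their work. Third, every subcube is mapped to zero or to a signed power of two, so cancellations can be carried out exactly at low cost.

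We then consider FBDDs and d-DNNFs. Their exact ranking is intractable already at its first position, but a logarithmic number of positions can be approximated in polynomial time (Proposition~\ref{prop:pp} and Theorem~\ref{thm:top}). Finally, we give short answers to the questions of \cite{cc} on relevancy and necessity. We do not settle their remaining question, the deterministic complexity of usefulness for FBDDs and d-DNNFs.

\paragraph{Related work}
For boolean models, the usefulness score is the influence of a variable \cite{kkl} up to normalization. Deciding whether it is zero amounts to testing equivalence \cite{cc}. This takes polynomial time for trees (see \cite{msi}), and randomized polynomial time for FBDDs \cite{bcw} and d-DNNFs \cite{dh}. The randomized tests do not measure how much two models differ. Relative approximations of total variation distance were recently obtained for mixtures of product distributions and for circuits with a common structure \cite{bcfm}, with a time bound at least quadratic in the number of components.

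Our estimator combines known ideas. Norm estimation with four-wise independent signs is due to Alon, Matias and Szegedy \cite{ams}. Sketching a tensor product along a balanced tree is due to Ahle et al.\ \cite{ahle}, which is the closest technique to ours; see \cite{camano} for recent developments. A direct use of those sketches costs, for each node of $T$, a factor polynomial in the number of features, and that number can be proportional to $|T|$. Quadratic polynomials were used to sum random signs over ranges in \cite{calderbank}. The compact vectors we manipulate are real stabilizer states \cite{ag}, and random networks of them appear in quantum information \cite{nw}. We use them to remove the polynomial factor. Heavy paths come from \cite{st}.

\paragraph{Organization}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:aux} builds the estimator and its data structures. Section~\ref{sec:main} proves the results on features, and Section~\ref{sec:conc} discusses what remains open.

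\section{Definitions}\label{sec:def}

Let $X$ be a set of $n$ binary features. An \textit{entity} is an element $e\in\{0,1\}^X$, and $e^x$ is the entity obtained by flipping the feature $x$. A \textit{model} $M$ maps entities to finitely many classes. It is \textit{boolean} if the classes are $0$ and $1$, and then $CT(M)$ denotes the number of entities it accepts.

A set $S\subseteq X$ is a \textit{reason} for $M(e)$ if all entities that agree with $e$ on $S$ receive the class $M(e)$. It is a \textit{sufficient reason} if it is inclusion-minimal with this property. Relevant and necessary features are defined as in the introduction. As shown in \cite{cc}, $x$ is necessary for $M(e)$ exactly when $M(e)\neq M(e^x)$.

\begin{definition}[Usefulness score \cite{cc}]
The score of $x$ in $M$ is
\[
\score(x)=|\{e\in\{0,1\}^X: M(e)\neq M(e^x)\}|.
\]
The feature $x$ is useful if its score is positive.
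\end{definition}

\begin{example}
In $M=x_2\wedge(x_1\vee x_3)$, the feature $x_2$ has score $6$, while $x_1$ and $x_3$ have score $2$. In the conjunction of $n$ features every score is $2$, so sampling would need exponentially many entities to notice that any feature is useful.
\end{example}

A \textit{decision diagram} is a rooted directed acyclic graph. Each internal node tests a feature and has one child for each of its two values, and each leaf carries a class. Its size is its number of nodes. It is a \textit{decision tree} if the graph is a tree. A boolean diagram is an \textit{FBDD} if no path tests a feature twice, and an \textit{OBDD} if, in addition, all paths respect one order of the features.

A \textit{d-DNNF} is a circuit of conjunctions and disjunctions over literals. The inputs of each conjunction use disjoint sets of features, and those of each disjunction are mutually exclusive. Its size is its number of wires. FBDDs convert to d-DNNFs in linear time, and d-DNNFs support conditioning and model counting in polynomial time \cite{dm}.

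Our running times refer to a random access machine with words of $O(\log(s/\varepsilon))$ bits, where $s$ is the input size. Estimates are returned in floating-point notation. We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor.

\section{Auxiliary results}\label{sec:aux}

Throughout this section, $\Omega=\Omega_1\times\dots\times\Omega_N$, where $2\le N\le s$ and each $\Omega_i$ is the set of bit strings of some length $O(\log s)$. A \textit{cube} is a subset of $\Omega$ obtained by fixing some coordinates and leaving the others free. Its indicator function is denoted by $\mathbf 1_C$.

We will construct a random linear function on $\mathbb R^\Omega$ that estimates norms and is easy to evaluate on cubes. We begin with two standard facts.

\begin{lemma}\label{lem:fourwise}
Let $Q$ be a uniformly random multilinear polynomial of degree at most two in $r$ variables over $\F_2$. The signs $(-1)^{Q(y)}$, for $y\in\F_2^r$, are uniform and four-wise independent.
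\end{lemma}

\begin{proof}
Take distinct points $p,a,b,c$. The sets $\{a,b\}$ and $\{c\}$ are affine subspaces that avoid $p$. For each of them there is thus an affine function that vanishes on it and equals $1$ at $p$. The product of these two functions has degree at most two, equals $1$ at $p$, and vanishes at $a,b,c$. The same argument works with fewer points. Hence evaluation at up to four distinct points is a surjective linear map, and the values of $Q$ at those points are jointly uniform.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $G$ be a matrix with $r$ rows whose entries are uniform, four-wise independent signs. For every real matrix $W$ of compatible dimensions,
\[
\E\|GW\|^2=r\|W\|^2
\qquad\text{and}\qquad
\E\|GW\|^4\le r^2\Bigl(1+\frac2r\Bigr)\|W\|^4 .
\]
\end{lemma}

\begin{proof}
Let $K=WW^{\top}$. Then
\[
\|GW\|^2=r\operatorname{tr}K+2\sum_{y}\sum_{a<b}G_{ya}G_{yb}K_{ab}.
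\]
The products $G_{ya}G_{yb}$ in this sum have mean zero and are pairwise uncorrelated. So the mean is $r\operatorname{tr}K=r\|W\|^2$, and the variance is $4r\sum_{a<b}K_{ab}^2$. Since $K_{ab}^2\le K_{aa}K_{bb}$, the variance is at most $2r\|W\|^4$.
\end{proof}

The next class of vectors will let us avoid writing out the sketches.

\begin{definition}[Quadratic vector]
A function $u:\F_2^r\to\mathbb Z$ is a quadratic vector if it is zero or has the form
\[
u(y)=2^t\,(-1)^{q(y)}\,[Ay=a].
\]
Here $t\ge0$ is an integer, $q$ is a polynomial of degree at most two over $\F_2$, and $[Ay=a]$ is the indicator of a consistent system of at most $r$ linear equations. We represent $u$ by $(t,q,A,a)$.
\end{definition}

\begin{lemma}[Combining quadratic vectors]\label{lem:combine}
Let $u',u''$ be quadratic vectors, and let $Q(y,y',y'')$ have degree at most two and $r$ variables in total. Then
\[
u(y)=\sum_{y',y''}(-1)^{Q(y,y',y'')}\,u'(y')\,u''(y'')
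\]
is a quadratic vector. Its representation can be computed with $O(r^3)$ bit operations and $O(r)$ additions of exponents. Its exponent exceeds the sum of those of $u'$ and $u''$ by at most $r$.
\end{lemma}

\begin{proof}
If $u'$ or $u''$ is zero, so is $u$. Otherwise the summand is a quadratic vector in $(y,y',y'')$: we add the exponents, add the polynomials and join the systems. We sum out the variables of $y'$ and $y''$ one at a time. Let $w$ be the next variable and $q$ the current polynomial.

\begin{enumerate}
\item If $w$ occurs in an equation, that equation expresses $w$ as an affine function of the other variables. We substitute this function into $q$ and into the other equations, and delete the equation. The degree of $q$ remains at most two.

\item Otherwise, write $q=w\ell+q_0$, where $\ell$ is affine and neither $\ell$ nor $q_0$ contains $w$. Then
\[
\sum_{w\in\F_2}(-1)^{w\ell+q_0}=2\,(-1)^{q_0}\,[\ell=0].
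\]
We increase the exponent by one, replace $q$ by $q_0$ and add the equation $\ell=0$.
\end{enumerate}

There are always $O(r)$ equations, so each step takes $O(r^2)$ bit operations. A final Gaussian elimination removes redundant equations, or finds an inconsistency, in which case $u=0$.
\end{proof}

\begin{proposition}[A sketch for cubes]\label{prop:sketch}
There are a known power of two $\mu$ and a random linear function $g:\mathbb R^\Omega\to\mathbb R$ with the following properties.
\begin{enumerate}
\item For every $h\in\mathbb R^\Omega$, we have $\E[g(h)^2]=\mu\|h\|^2$ and $\E[g(h)^4]\le5\mu^2\|h\|^4$.
\item For every cube $C$, the value $g(\mathbf 1_C)$ is $0$ or $\pm2^t$, with $0\le t=O(N\log s)$.
\item In time $O(N\log^3 s)$ we can draw $g$ and evaluate it on an initial cube. Afterwards, each time one coordinate of the cube is fixed, changed or freed, the new value can be found in time $O(\log^4 s)$.
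\end{enumerate}
\end{proposition}

\begin{proof}
Take a full binary tree of depth $\lceil\log_2N\rceil$ whose leaves are the $N$ coordinates. Let $b=\lceil\log_2(4N)\rceil$ and $m=2^b$. Give each vertex $\tau$ an index set $I_\tau$: the set $\Omega_i$ at the leaf $i$, a singleton at the root, and $\F_2^b$ at the other $N-2$ vertices.

For each internal vertex $\tau$, with children $\tau'$ and $\tau''$, draw independently a polynomial $Q_\tau$ on $I_\tau\times I_{\tau'}\times I_{\tau''}$ as in Lemma~\ref{lem:fourwise}. Define the matrix
\[
G_\tau[y;(y',y'')]=(-1)^{Q_\tau(y,y',y'')}.
\]
Let $S_\tau$ be the identity at the leaves, and $S_\tau=G_\tau(S_{\tau'}\otimes S_{\tau''})$ elsewhere. We take $g$ to be the map at the root, and $\mu=m^{N-2}$.

To prove the first property, view $h$ as a tensor with $N$ indices. We obtain $g(h)$ by applying the matrices $G_\tau$ one at a time, children before parents. Each step replaces two indices by one. Just before the step for $\tau$, arrange the current tensor as a matrix $W$, with rows indexed by $I_{\tau'}\times I_{\tau''}$ and columns by all its other indices. Since $G_\tau$ is independent of $W$, Lemma~\ref{lem:moment} applies conditionally on $W$. There are $N-2$ steps with $m$ rows and one step with a single row. Therefore $\E[g(h)^2]=\mu\|h\|^2$, and
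\[
\E[g(h)^4]\le3\Bigl(1+\frac2m\Bigr)^{N-2}\mu^2\|h\|^4
\le3\exp(1/2)\,\mu^2\|h\|^4\le5\mu^2\|h\|^4 .
\]

For the other two properties, write $\mathbf 1_C=u_1\otimes\dots\otimes u_N$. Each $u_i$ is the all-ones vector or the indicator of one point, so it is quadratic with exponent zero. Store at each internal vertex the vector $u_\tau=G_\tau(u_{\tau'}\otimes u_{\tau''})$. By Lemma~\ref{lem:combine}, these vectors are quadratic, their exponents are $O(N\log s)$, and each is computed from its children in time $O(\log^3s)$. The vector at the root has the single entry $g(\mathbf 1_C)$. When one coordinate changes, only its $O(\log s)$ ancestors need to be recomputed.
\end{proof}

We will add many values of $g$, and their sum may be exponentially smaller than its terms. Rounding during this addition would destroy the result, so we keep the sum exactly.

\begin{lemma}[Exact accumulation]\label{lem:acc}
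An integer, initially zero, can be maintained under additions of numbers $\pm2^t$, where $t\ge0$ fits in $O(1)$ words. A query returns its value with relative error at most $2^{1-p}$, and in particular returns zero if the integer is zero. A sequence of $a\ge2$ additions and $c$ queries takes time $O((a+cp)\log a)$.
\end{lemma}

\begin{proof}
Store the integer as a sum of terms $\pm2^t$ with distinct exponents, in a balanced search tree. To add a term, insert it if its exponent is absent. If the exponent is present with the opposite sign, delete the stored term. If it is present with the same sign, delete the stored term and add the doubled term recursively.

To answer a query, first repeat the following step while it applies: if the two leading terms are $\sigma2^t$ and $-\sigma2^{t-1}$, replace them by $\sigma2^{t-1}$. If there are no terms, return zero. Otherwise let $t$ be the leading exponent. The term with exponent $t-1$ is absent or has the sign of the leading term, so the integer has absolute value at least $2^{t-1}$. Return the sum of the terms with exponent at least $t-p$. The omitted terms total less than $2^{t-p}$ in absolute value, which gives the stated error.

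Every carry and every replacement decreases the number of terms, so there are at most $a$ of them overall. Apart from these, a query reads $O(p)$ terms.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Useful features in decision trees}

Consider the following problem:

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textsc{Problem}: \textsc{Approximate Scores}

\textsc{Input}: A decision tree $T$ with binary features and any number of classes, and $0<\varepsilon\le1/2$.

\textsc{Output}: For every feature $x$ occurring in $T$, a number between $(1-\varepsilon)\,\score(x)$ and $(1+\varepsilon)\,\score(x)$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that solves \textsc{Approximate Scores} with probability at least $1-1/|T|$ in time
\[
O\bigl(|T|\,\varepsilon^{-2}\log^6(|T|/\varepsilon)\bigr).
\]
Features that are not useful always receive the value zero.
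\end{theorem}

\begin{proof}
Let $s=|T|$. In one traversal, we replace each node whose feature was already tested on its path by the only child that can be reached. A feature that no longer occurs has score zero and merely doubles the other scores, so we set it aside and adjust the exponents at the end. If a single leaf remains, we are done. Otherwise $2\le n+1\le s$.

Rename the classes as bit strings of one length $O(\log s)$. We use Proposition~\ref{prop:sketch} with $N=n+1$ coordinates, one for each feature and one for the class.

\textit{Scores as norms.}
For an internal node $v$ testing $x$, let $\nec(v)$ be the number of entities $e$ that reach $v$ and satisfy $T(e)\ne T(e^x)$. The path of an entity tests $x$ at most once, and must test it if $x$ is necessary. Hence
\begin{equation}\label{eq:sum}
\score(x)=\sum_{v\text{ tests }x}\nec(v).
\end{equation}

Call the child of $v$ with more leaves below it \textit{heavy}, breaking ties arbitrarily, and call the other child \textit{light}. Let $H_v$ and $L_v$ be their respective sets of leaves. The number of leaves at least doubles when we move from a light child to its parent. So each leaf belongs to at most $\log_2s$ of the sets $L_v$, and
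\begin{equation}\label{eq:light}
\sum_v|L_v|\le s\log_2s .
\end{equation}

For a leaf $\ell$, let $C_\ell$ be the cube of pairs $(e,c)$ such that $e$ reaches $\ell$ and $c$ is the class of $\ell$. For $\ell\in L_v$, let $C_\ell^v$ be the same cube with the value of the feature of $v$ flipped. Define
\[
h_v=\sum_{\ell\in H_v}\mathbf 1_{C_\ell}-\sum_{\ell\in L_v}\mathbf 1_{C^v_\ell}.
\]
Suppose $v$ tests $x$. As $x$ is not tested above $v$, the map $e\mapsto e^x$ exchanges the entities that reach the two children of $v$. Thus $h_v(e,c)=0$ unless $e$ reaches the heavy child, and in that case
\[
h_v(e,c)=[T(e)=c]-[T(e^x)=c].
\]
Such an entity contributes $2$ to $\|h_v\|^2$ if $T(e)\ne T(e^x)$, and $0$ otherwise. The pair $\{e,e^x\}$ contributes the same amount to $\nec(v)$. Therefore
\begin{equation}\label{eq:norm}
\|h_v\|^2=\nec(v).
\end{equation}

\textit{One round.}
Draw $g$. Traverse $T$ depth first, maintaining the cube of the current path. Each move along an edge fixes or frees one coordinate, and at each leaf we also set the class coordinate. This gives all the values $g(\mathbf 1_{C_\ell})$ with $O(s)$ updates.

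When the traversal visits an internal node $v$, we also make a detour. We give the feature of $v$ the value that leads to the heavy child, and traverse the light subtree, making no further detours inside it. This gives the values $g(\mathbf 1_{C^v_\ell})$ for $\ell\in L_v$ with $O(|L_v|)$ updates. By \eqref{eq:light}, all the traversals together take time $O(s\log^5s)$.

The edges to heavy children partition the nodes of $T$ into paths, each ending at a leaf. We process each path from the bottom up, with its own accumulator from Lemma~\ref{lem:acc}, starting with the value of that leaf. When we arrive at an internal node $v$, the accumulator will hold $\sum_{\ell\in H_v}g(\mathbf 1_{C_\ell})$. We then do the following.
\begin{enumerate}
\item Subtract the values $g(\mathbf 1_{C^v_\ell})$ for $\ell\in L_v$. By linearity, the accumulator now holds $g(h_v)$ exactly.
\item Query it with relative error at most $\varepsilon/20$.
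\item Add back the subtracted values, and add $g(\mathbf 1_{C_\ell})$ for $\ell\in L_v$.
\end{enumerate}
The accumulator now holds the sum over all leaves below $v$, as required at the next node of the path. There are $O(s\log s)$ additions and at most $s$ queries in total. A round thus takes time $O(s\log^5(s/\varepsilon))$.

\textit{Combining the rounds.}
By Proposition~\ref{prop:sketch} and \eqref{eq:norm}, the variable $Z_v=g(h_v)^2/\mu$ has mean $\nec(v)$ and variance at most $4\,\nec(v)^2$. By Chebyshev's inequality, its average over $\lceil64/\varepsilon^2\rceil$ independent rounds has relative error at most $\varepsilon/2$ with probability at least $3/4$. The median of $O(\log s)$ such averages has this accuracy with probability at least $1-s^{-2}$. A union bound covers all the nodes, and we add their estimates according to \eqref{eq:sum}.

It remains to account for rounding. The queries give each $Z_v$ with relative error at most $\varepsilon/9$. Averages, medians and sums of nonnegative numbers preserve such a bound. Computing them with mantissas of $O(\log(s/\varepsilon))$ bits adds a relative error of at most $\varepsilon/20$. Together with the statistical error, the total is below $\varepsilon$. There are $O(\varepsilon^{-2}\log s)$ rounds, which gives the running time.

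Finally, if $x$ is not useful, then $h_v=0$ at every node testing $x$, and all the corresponding queries return zero.
\end{proof}

The proof estimates the contribution of every node separately, so it also locates the tests of $T$ that never affect a prediction. It likewise gives a quantitative version of equivalence testing.

\begin{corollary}
Let $T_1,T_2$ be decision trees with binary features and total size $s$. The number of entities on which they disagree can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-1/s$, in time $O(s\,\varepsilon^{-2}\log^6(s/\varepsilon))$.
\end{corollary}

\begin{proof}
Place the two trees below a root that tests a fresh feature. The score of this feature is twice the number sought.
\end{proof}

We next show that exact scores are unlikely to admit such an algorithm. The Orthogonal Vectors problem asks whether two given lists of $K$ subsets of $\{1,\dots,d\}$ contain a disjoint pair, one from each list. Under SETH, for every $\gamma>0$ there is a constant $c$ such that this problem cannot be solved in time $O(K^{2-\gamma})$ for $d=c\log K$ \cite{williams}. The same holds for randomized algorithms under the randomized version of SETH.

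\begin{proposition}\label{prop:seth}
Under SETH, there is no $\gamma>0$ for which the score of a given feature of a boolean decision tree $T$ can be computed exactly in time $O(|T|^{2-\gamma})$.
\end{proposition}

\begin{proof}
Let $(A_i)$ and $(B_j)$ be the two lists. By repeating sets, we may assume that $K$ is a power of two. Use features $z_1,\dots,z_d$ and two groups of $\log_2K$ features, which encode indices $i$ and $j$.

The tree $T_A$ reads $i$ and accepts if $z_t=0$ for all $t\in A_i$. The tree $T_B$ reads $j$ and accepts if $z_t=1$ for all $t\in B_j$. Both have size $O(Kd)$, and they accept a common entity exactly when some $A_i$ and $B_j$ are disjoint. Place them below a root that tests a fresh feature $x$. Counting over the features other than $x$,
\[
\score(x)=2\bigl(CT(T_A)+CT(T_B)-2\,CT(T_A\wedge T_B)\bigr).
\]
The first two counts take time $O(Kd)$ when $d=O(\log K)$. So the score decides the instance.
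\end{proof}

\subsection{Useful features in FBDDs and d-DNNFs}

For these models, even the first position of the exact ranking is hard. The reduction uses the classical device of checking a formula with two diagrams that have different orders \cite{fhs}.

\begin{proposition}\label{prop:pp}
Deciding whether a given feature of an FBDD has maximum score is PP-hard.
\end{proposition}

\begin{proof}
We reduce from the PP-complete problem of deciding whether a CNF formula $\varphi$ has at least $t$ satisfying assignments. Let $Z$ contain one feature for each occurrence of a variable in $\varphi$. An OBDD $F$ reads $Z$ clause by clause and checks that every clause is satisfied. An OBDD $G$ reads $Z$ variable by variable and checks that the occurrences of each variable agree. They disagree on
\[
d=CT(F)+CT(G)-2\,CT(\varphi)
\]
assignments of $Z$. Hence $CT(\varphi)\ge t$ if and only if $d\le u$, where $u=CT(F)+CT(G)-2t$. The answer is immediate unless $0\le u\le2^{|Z|}$. In that case, let $U$ be a linear-size OBDD that accepts the assignments of $Z$ whose binary value is less than $u$.

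Add features $x,y$ and four features that encode an address. Our FBDD first reads the address. At address $0$ it computes $F$ or $G$, according to $x$. At address $1$ it computes $y\wedge U$. At the other $14$ addresses it computes $x\oplus y$.

Let $W=4\cdot2^{|Z|}$ be the number of entities with a given address. Then $\score(x)=14W+4d$ and $\score(y)=14W+4u$. The features of $Z$ have score at most $2W$, and those of the address have score at most $4W$. So $y$ has maximum score exactly when $d\le u$.
\end{proof}

The beginning of the ranking can nevertheless be approximated in every d-DNNF, however large the gaps between consecutive scores are.

\begin{theorem}\label{thm:top}
Let $M$ be a d-DNNF, $k\le n$ and $0<\varepsilon,\delta\le1/2$. In randomized time $2^k\,\mathrm{poly}(|M|,n,1/\varepsilon,\log(1/\delta))$ we can find distinct features $x_1,\dots,x_k$ and estimates of their scores such that, with probability at least $1-\delta$, for every $j$:
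\begin{enumerate}
\item $\score(x_j)\ge(1-\varepsilon)\,\score(x)$ for all $x\notin\{x_1,\dots,x_j\}$;
\item the estimate of $\score(x_j)$ has relative error at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $J=\{x_1,\dots,x_{j-1}\}$ has been chosen. The assignments to $J$ divide the entities into $2^{|J|}$ subcubes. In each subcube select the class with fewer entities, breaking ties arbitrarily. Let $R$ be the union of the selected sets.

Conditioning and model counting give the size of each selected set. They also let us sample uniformly from $R$: we choose a subcube with probability proportional to that size, and then fix the other features one at a time according to their conditional counts. If $R$ is empty, all remaining scores are zero and we complete the list arbitrarily.

Otherwise, for $x\notin J$, let $p_x$ be the probability that $M(e)\ne M(e^x)$ for a uniform $e\in R$. Any pair $\{e,e^x\}$ with different classes lies in one subcube and has exactly one member in $R$. Hence
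\[
\score(x)=2\,|R|\,p_x .
\]
By the edge-isoperimetric inequality \cite{harper}, a set $A$ containing at most half of the vertices of a hypercube has at least $|A|$ outgoing edges. Applying this in every subcube gives $\sum_{x\notin J}p_x\ge1$. Therefore $p^*=\max_{x\notin J}p_x\ge1/n$.

By Bernstein's inequality, $O(n\varepsilon^{-2}\log(nk/\delta))$ samples estimate all the $p_x$ within $\varepsilon p^*/2$, except with probability $\delta/(2k)$. Choose as $x_j$ a feature with the largest estimate. Then $p_{x_j}\ge(1-\varepsilon)p^*\ge p^*/2$, which gives both properties.

The random choices above can be made with fair bits by rejection sampling. We stop after polynomially many attempts, so that the total probability of an unfinished choice is at most $\delta/2$. A union bound over the $k$ stages completes the proof.
\end{proof}

\subsection{Relevant and necessary features}

Relevancy is NP-complete for FBDDs \cite{huang}, and \cite{cc} asks about OBDDs.

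\begin{proposition}
Deciding whether a feature is relevant for a prediction of an OBDD is NP-complete.
\end{proposition}

\begin{proof}
Membership in NP follows from the case of FBDDs. For hardness, let $\varphi$ be a CNF formula with nonempty clauses over $v_1,\dots,v_p$. Use a feature $x$ followed by one feature for each literal, in the order $v_1,\overline{v_1},\dots,v_p,\overline{v_p}$. Identify each entity with its set of features of value $1$. Let $M$ accept the following sets:
\begin{enumerate}
\item $\{x\}\cup A$, whenever $A$ contains exactly one literal of each variable;
\item $N_C=\{\overline l:l\in C\}$, for each clause $C$.
\end{enumerate}
The first family has an OBDD of size $O(p)$. The second is an explicit list, so it has an ordered tree of polynomial size. Testing $x$ first joins them into an OBDD.

Take $e=\emptyset$, which is rejected. Its reasons are the hitting sets of the accepted sets. We recall that $x$ belongs to a minimal hitting set exactly when it belongs to an inclusion-minimal accepted set. Indeed, if $B\ni x$ is such a set, then $(X\setminus B)\cup\{x\}$ is a hitting set, and every hitting set inside it contains $x$. Conversely, a minimal hitting set containing $x$ meets some accepted set $B$ only in $x$, so every accepted subset of $B$ contains $x$.

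Finally, $\{x\}\cup A$ is inclusion-minimal exactly when $A$ contains no $N_C$, that is, when $A$ satisfies $\varphi$.
\end{proof}

The linear-time algorithm of \cite{cc} for necessary features in FBDDs uses the read-once property, and they ask about arbitrary diagrams and d-DNNFs. For the latter, the answer is an application of the differentiation method of \cite{darwiche}.

\begin{proposition}
Given an arbitrary decision diagram or a d-DNNF $M$, and an entity $e$, all the necessary features for $M(e)$ can be computed in time $O(|X|+|M|)$.
\end{proposition}

\begin{proof}
Let $M$ be a diagram. The edges that agree with $e$ form a forest whose roots are the leaves of $M$. For a node $w$ and a feature $x$, let $\texttt{first}(w,x)$ be the first node, on the path of this forest starting at $w$, that tests $x$ or is a leaf.

We need $\texttt{first}(r,x)$ for the root $r$ of $M$ and every $x$. For each node $v$ testing a feature $x$, we also need $\texttt{jump}(v)=\texttt{first}(w,x)$, where $w$ is the child of $v$ that $e$ does not select. One depth-first traversal of the forest from its roots answers all these queries. It keeps, for each feature, a stack of the nodes on the current path that test it, so each query takes constant time.

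To evaluate $M(e^x)$, start at $\texttt{first}(r,x)$ and apply $\texttt{jump}$ until a leaf is reached. Since $M$ is acyclic, this visits each node testing $x$ at most once. The total over all features is linear.

For a d-DNNF, replace conjunction by multiplication, disjunction by addition, and $\overline x$ by $1+x$, over $\F_2$. The resulting polynomial $P$ is multilinear, because conjunctions have disjoint features. It agrees with $M$, because disjunctions are exclusive. Thus $M(e)+M(e^x)=(\partial P/\partial x)(e)$. Reverse-mode differentiation computes all these derivatives in linear time \cite{bs}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For decision trees with binary features, all usefulness scores can be approximated with any fixed relative error in nearly the time needed to read the tree (Theorem~\ref{thm:main}). Under SETH, this is impossible for even one exact score (Proposition~\ref{prop:seth}). For FBDDs and d-DNNFs, approximation makes the first positions of the ranking tractable, although the exact problem is PP-hard. We also resolved the cases of relevancy and necessity left open in \cite{cc}.

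Several questions remain. Theorem~\ref{thm:main} relies on the indicators of paths being quadratic vectors, which fails for general categorical tests and numerical thresholds, and it concerns uniform counts of entities. We do not know whether the same running time is possible without these restrictions. We also do not know whether the factor $2^k$ in Theorem~\ref{thm:top} can be made polynomial, which would give relative approximations of all the scores of a d-DNNF. Finally, we leave open whether usefulness in FBDDs and d-DNNFs can be decided in deterministic polynomial time.

\end{document}
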